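\documentclass[oneside]{amsart}
\usepackage{geometry,mathtools,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}_0}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Unif}{\mathrm{Unif}}
\allowdisplaybreaks

\title[The largest attainable threshold for replicated signals]{The largest attainable threshold for detecting replicated signals with $k$-family-wise error rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$k$-FWER, partial conjunction, filtering, null proportion, optimality.}
\subjclass[2020]{62F03, 62J15}

\begin{document}
\maketitle

\begin{abstract}
AdaFilter tests $m$ partial conjunction (PC) hypotheses, each stating that a feature has signals in fewer than $u$ of $n$ studies, and corrects only for the features that survive a filter. Its $k$-family-wise error rate ($k$-FWER) is often far below the target $\alpha$, which \citet{Tran2025} traces to the post-filter null proportion. We ask how much of this gap any procedure could close. For independent $p$-values we derive a ceiling, depending on the distribution of the data, on the threshold that a valid procedure can apply to the Bonferroni PC $p$-values. The ceiling shows that a factor of up to $u$ can never be recovered: in the absence of signals, a valid rule with a stable threshold has limiting FWER at most $1-(1-\alpha)^{1/u}$. Null $p$-values that are conservative by only $O(m^{-1/u})$ already force this loss. We then introduce AdaFilter-Decoy, which controls the $k$-FWER in finite samples and attains the ceiling, with its exact constant, in both sparse and dense settings. In a Gaussian model its power tends to one while that of AdaFilter-AdaBon and AdaFilter-SeqSid tends to zero.
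\end{abstract}

\section{Introduction}

A feature examined in $n$ studies is $u/n$ replicated if it carries a signal in at least $u$ of them. Evidence for this is obtained by rejecting a partial conjunction (PC) null hypothesis \citep{BH2008}. When there are many features, a Bonferroni correction of the PC $p$-values leaves little power. The AdaFilter-Bon procedure of \citet{Wang2022} corrects only for the features that already look significant in $u-1$ studies, and so can use a much larger threshold.

AdaFilter-Bon is still conservative, and recent work seeks to raise its error rate towards the target $\alpha$. \citet{Tran2025} bounds its $k$-FWER by $\alpha$ times the expected proportion of true PC nulls among the filter's survivors, and proposes AdaFilter-AdaBon, which estimates that proportion. \citet{Tran2026} sharpens the Bonferroni steps to \v{S}id\'ak steps; the resulting AdaFilter-SeqSid dominates both AdaFilter-Bon and its step-down version. For exactly uniform null $p$-values, \citet{Dai2022} and \citet{Liu2026} estimate the composite type I error directly. These developments raise a question. \emph{Once the post-filter null proportion has been accounted for, is there anything left to gain?}

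We show that there is not, although the error rate can remain well below $\alpha$. Theorem~\ref{thm:ceiling} gives a threshold $t^*$ that no valid procedure can asymptotically exceed. Under mild conditions, $t^*$ is the threshold that AdaFilter-AdaBon would use if it knew the post-filter null proportion and replaced Markov's inequality with a Poisson tail. At $t^*$, the expected number of false discoveries can be $u$ times smaller than the level $\alpha$ would allow. Theorem~\ref{thm:price} identifies this factor as the price of allowing conservative null $p$-values. Finally, we construct a procedure that is valid for every $m$ and $k$ (Theorem~\ref{thm:valid}) and attains $t^*$ in two broad settings (Theorem~\ref{thm:attain}). The existing estimator can fall short of $t^*$ by a power of $m$.

The optimality results known to us in this area concern a single PC test \citep{WangOwen2019}, transformations of the AdaFilter statistics \citep{Tran2026}, or the bias of error estimators \citep{Liu2026}. Our ceiling applies to all multiple testing procedures. Our procedure builds on plug-in estimation with a cutoff $\lambda$ \citep{Storey2004,Finner2009}, which \citet{Bogomolov2018} applied after selection in two studies. For $u<n$ its direct extension is invalid, and we supply the missing terms. The Poisson constant is the large-$m$ form of the binomial critical values of \citet{Guo2007}.

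Section~\ref{sec:problem} fixes notation and illustrates the obstruction. Section~\ref{sec:ceiling} establishes the ceiling, Section~\ref{sec:decoy} presents the new procedure, and Section~\ref{sec:power} compares its power with that of its predecessors. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

\subsection{Problem statement}
For feature $i\in\{1,\dots,m\}$ and study $j\in\{1,\dots,n\}$, let $P_{ij}$ be a $p$-value for a base null hypothesis $H_{ij}$, and let $G_{ij}$ be its cdf. A false $H_{ij}$ is called a \emph{signal}. Fix $u\in\{2,\dots,n\}$. The PC null $H_i^{u/n}$ states that feature $i$ has fewer than $u$ signals. Let $\HH$ index the true PC nulls, and put $m_1=m-|\HH|$.

A \emph{configuration} specifies which $H_{ij}$ are true, together with the cdfs $G_{ij}$. The $P_{ij}$ are mutually independent, and they are \emph{valid}: $G_{ij}(x)\le x$ whenever $H_{ij}$ is true. Signals are unrestricted. This is the model in which AdaFilter-Bon has its finite-sample guarantee. A possibly randomised procedure with rejection set $\R$ has \emph{level $\alpha$} if
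\[
k\text{-FWER}\equiv\Pr(|\R\cap\HH|\ge k)\le\alpha
\]
at every configuration. Its true positive rate is $\mathrm{TPR}=\E|\R\setminus\HH|/(1\vee m_1)$.

We assess performance at \emph{regular} configurations, in which true base nulls have uniform $p$-values and every $G_{ij}$ is concave on $[0,1]$. The \emph{complete null} is the regular configuration with no signals. Limits are taken as $m\to\infty$ along a sequence of configurations, with $n$, $u$, $k$ and $\alpha\in(0,1)$ fixed. Throughout,
\[
r=n-u+1,\qquad s=t/r,\qquad \Gamma_k(x)=\Pr(\mathrm{Poisson}(x)\ge k),
\]
where $t$ is the threshold under discussion, and $c$ is the solution of $\Gamma_k(c)=\alpha$. For $k=1$, $c=-\log(1-\alpha)$.

\subsection{Filtering procedures for replicability analysis}
Let $P_{i(1)}\le\dots\le P_{i(n)}$ be the ordered $p$-values of feature $i$. Its PC $p$-value is $S_i=rP_{i(u)}$, and its filtering statistic is $F_i=rP_{i(u-1)}$. Let $N(t)=\#\{i:F_i<t\}$, and let $\pi_0(t)$ be the fraction of these features that lie in $\HH$. Each procedure below rejects $\{i:S_i<t\}$ for a data-dependent $t$.
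\begin{itemize}
\item AdaFilter-Bon takes the largest $t\le k\alpha$ with $tN(t)\le k\alpha$.
\item AdaFilter-AdaBon takes the supremum of the $t\le1$ with $t\hat\pi_0(t)N(t)\le k\alpha$. Here
\[
\hat\pi_0(t)N(t)=\#\{i:F_i<t,\ S_i\ge\theta t\}/(1-\theta t)
\]
for a fixed $\theta\in(0,1)$.
\item AdaFilter-SeqSid, for $k=1$, steps down. It ends at a $t$ satisfying
\begin{equation}\label{eq:seqsid}
1-(1-s)^{r\,(1\vee\#\{i:F_i<t\le S_i\})}\le\alpha .
\end{equation}
\end{itemize}
The next definition lets us compare these with procedures of any form.

\begin{definition}[Reach]
A sequence of procedures \emph{reaches} a deterministic sequence $t_m$ if
\[
\Pr\big(\{i:S_i<t_m\}\subseteq\R\big)\to1 .
\]
\end{definition}

\subsection{Preview of contribution}
AdaFilter-Bon has three sources of slack. The first is Markov's inequality, which gives the budget $k\alpha$ in place of $c$. The second is $\pi_0(t)$. The third is the inequality $\Pr(S_i<t)\le t\Pr(F_i<t)$ for $i\in\HH$, on which the method rests. At the complete null, as $t\to0$,
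\[
\Pr(S_i<t)\sim\binom nu s^u,\qquad t\Pr(F_i<t)\sim u\binom nu s^u .
\]
The factor $u$ arises because features that pass the filter by luck are charged as though they had $u-1$ real signals.

It may seem that the lucky features could be counted and subtracted. An example with $n=u=2$ shows the difficulty. Let $U$, $U_-$ and $U_+$ be the uniform laws on $[0,1]$, $[0,\frac12]$ and $[\frac12,1]$. Comparing the four quadrants gives
\[
\tfrac45\,U\otimes U+\tfrac15\,U_-\otimes U_-
=\tfrac25\,U_-\otimes U+\tfrac25\,U\otimes U_-+\tfrac15\,U_+\otimes U_+ .
\]
On the left, a fifth of the features are replicated. On the right none is, because $U_+$ is a valid null law. For rows drawn from this mixture, a level-$\alpha$ procedure therefore makes $k$ or more rejections with probability at most $\alpha$, however large $m$ is. This cannot happen in a single study, where adding $U_-$ to $U$ in any positive proportion destroys validity. The next section turns this ambiguity into a bound.

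\section{A ceiling on the rejection threshold}\label{sec:ceiling}

\subsection{The decoy count}
At a regular configuration, let $\gamma_{ij}=G_{ij}'(1-)$. This is the weight of the largest uniform component of $G_{ij}$. It equals $1$ for a true base null and $0$ for a Gaussian shift alternative. Informally, a feature is a \emph{decoy} if $u-1$ of its $p$-values are below $s$ and the other $r$ come from their uniform components.

\begin{definition}[Decoy count and ceiling]
With $J$ ranging over the subsets of $\{1,\dots,n\}$ of size $u-1$, let
\begin{equation}\label{eq:M}
M(t)=\sum_{i=1}^m\sum_{J}\ \prod_{j\in J}G_{ij}(s)\prod_{j\notin J}\gamma_{ij}.
\end{equation}
The \emph{ceiling} $t^*$ is the solution of $tM(t)=c$.
\end{definition}

Whenever we assume that $t^*\to0$, its existence for large $m$ is part of the assumption. Let $\zeta(t)$ be the maximum of $s/G_{ij}(s)$ over the signals of features in $\HH$, and $0$ if there are none. For any fixed Gaussian shift, $\zeta(t)\to0$ as $t\to0$.

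\begin{lemma}[Interpretation of $M$]\label{lem:M}
Consider a regular configuration and $t\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma_{ij}=0$ for every signal, then
\[
(1-s)^rM(t)\le\E[\pi_0(t)N(t)]\le\{1+2^n\zeta(t)\}M(t).
\]
\item[(b)] If every feature in $\HH$ has at most $d\le u-1$ signals, then
\[
\sum_{i\in\HH}\Pr(S_i<t)\le\{1+2^n\zeta(t)\}\,\frac{tM(t)}{u-d}.
\]
\end{enumerate}
\end{lemma}

In the setting of (a), if $t^*\to0$ and $\zeta(t^*)\to0$, then $t^*\,\E[\pi_0(t^*)N(t^*)]\to c$. Thus $t^*$ is what remains when the first two sources of slack are removed and the third is kept.

\subsection{Limits on all procedures}

\begin{theorem}[Ceiling]\label{thm:ceiling}
Let $\R$ have level $\alpha$, and consider any regular configuration. For $t\in(0,1)$, put $\Lambda=(1-s)^r\{1-(1-s)^r\}M(t)$ and $C=\binom n{u-1}$. Then
\begin{equation}\label{eq:ceiling}
\Pr(S_i<t\text{ for some }i\notin\R)\ \ge\ e^{-(C+1)\Lambda}\,\{\Gamma_k(\Lambda)-t\Lambda-\alpha\}_+^2 .
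\end{equation}
Consequently, if $t^*\to0$ and level-$\alpha$ procedures reach $t_m$, then $\limsup t_m/t^*\le1$.
\end{theorem}

The procedure in Theorem~\ref{thm:ceiling} need not be symmetric, monotone or based on a threshold. It may even be designed for the configuration at hand. The proof turns every decoy into a least favourable PC null. Near $t^*$ this alters only $O(1)$ features in expectation, so the change cannot be detected reliably.

\begin{corollary}[Compulsory conservativeness]\label{cor:cons}
Suppose that the configurations are regular, $t^*\to0$, $\zeta(t^*)\to0$, and every feature in $\HH$ has at most $d\le u-1$ signals. Let $\R=\{i:S_i<\hat T\}$ have level $\alpha$, where $\hat T/t_m\to1$ in probability for some deterministic $t_m>0$. Then
\[
\limsup_{m\to\infty}\ k\text{-}\mathrm{FWER}\le\Gamma_k\Big(\frac{c}{u-d}\Big).
\]
\end{corollary}

At the complete null with $k=1$, the bound is $1-(1-\alpha)^{1/u}$. For $\alpha=0.05$ and $u=4$ this is $0.013$, and for $k=5$ the bound is below $0.0002$. An observed error rate far below $\alpha$ therefore need not indicate room for improvement. The next result locates the cause.

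\begin{theorem}[The price of conservative $p$-values]\label{thm:price}
Fix $x>0$, and define $t_m$ and $s_m=t_m/r$ by $m\binom nu s_m^u=x$.
\begin{enumerate}
\item[(a)] If a procedure reaches $t_m$ at the complete null, then its worst-case $k$-FWER has limit inferior at least $\Gamma_k(ux)$. This holds even if the worst case is taken only over configurations whose signals are $\Unif[0,s_m]$ and whose null $p$-values are $\Unif[0,1]$ or $\Unif[s_m,1]$.
\item[(b)] If $x<c$, there is a procedure that reaches $t_m$ at the complete null and, for all large $m$, has $k$-FWER at most $\alpha$ at every regular configuration.
\end{enumerate}
\end{theorem}

The signals in (a) have concave cdfs. So the only departure from regularity is that some null $p$-values avoid an interval of length $s_m\asymp m^{-1/u}$, as those from discrete tests may do. This is enough to lower the attainable value of $x$ from $c$ to $c/u$. A threshold that spends the whole FWER level at the complete null has $x=c$. Its worst-case FWER is then asymptotically at least $1-(1-\alpha)^u$, or $0.185$ in the example above. Part (a) does not conflict with \citet{Dai2022} or \citet{Liu2026}, who assume uniform nulls. It shows that exact calibration at the complete null depends on that assumption.

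\section{AdaFilter-Decoy}\label{sec:decoy}

\subsection{AdaFilter-Decoy methodology}
The estimator in AdaFilter-AdaBon counts every survivor with $S_i\ge\theta t$, including replicated features that narrowly miss rejection. To estimate $M(t)$, we ask that the remaining $r$ $p$-values exceed a cutoff $\lambda$ much larger than $t$.

For $\lambda\in(0,1)$ and $t\in\mathcal T_\lambda=[0,r\lambda]\cap[0,1)$, let $A_i(t)=\#\{j:P_{ij}<s\}$, and define
\begin{equation}\label{eq:w}
\begin{aligned}
w_i(t;\lambda)&=\frac{I\{P_{i(u-1)}\le\lambda<P_{i(u)}\}}{(1-t)(1-\lambda)^r}\binom{r}{u-A_i(t)}s^{\,u-A_i(t)},\\
\bar w(t;\lambda)&=\frac{t}{(1-t)(1-\lambda)^r}.
\end{aligned}
\end{equation}
The weight is $0$ when the indicator vanishes. A feature with $F_i<t$ and $P_{i(u)}>\lambda$ receives the full weight $\bar w$.

The smaller weights, given when $A_i(t)<u-1$, vanish if $u=n$. They are indispensable if $u<n$. Suppose that every feature has $u-2$ signals with $p$-value $0$, one signal with $p$-value $\lambda/2$, and $r\ge2$ uniform nulls. For $s\le\lambda/2$, no feature has both $F_i<t$ and $P_{i(u)}>\lambda$. Yet the expected number of false discoveries is of order $ms^2$.

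\begin{definition}[AdaFilter-Decoy]\label{def:decoy}
Fix a set $\LL\subset(0,1)$ of $L$ cutoffs and an integer $q\ge k$. For $\lambda\in\LL$, let
\begin{equation}\label{eq:that}
\hat t_\lambda=\max\Big\{t\in\mathcal T_\lambda:\ (k+q)\,\bar w(t;\lambda)+\sum_{i=1}^m w_i(t;\lambda)\le c\,L^{-1/q}\Big\}.
\end{equation}
Reject $H_i^{u/n}$ if $S_i<\hat t\equiv\max_{\lambda\in\LL}\hat t_\lambda$.
\end{definition}

The left side of the constraint is nondecreasing and left-continuous in $t$, so $\hat t_\lambda$ can be found by bisection. With a single cutoff and $q=k$, the budget is $c$ and the correction amounts to $2k$ extra decoys. With several cutoffs, the factor $L^{-1/q}$ pays for choosing the best one from the data.

\begin{theorem}[AdaFilter-Decoy $k$-FWER control]\label{thm:valid}
For every $m$, $\LL$ and $q\ge k$, AdaFilter-Decoy has level $\alpha$.
\end{theorem}

\subsection{Asymptotic results for AdaFilter-Decoy}
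Put $\gamma_{ij}(\lambda)=\{1-G_{ij}(\lambda)\}/(1-\lambda)$. Let $M_\lambda(t)$ be \eqref{eq:M} with $\gamma_{ij}(\lambda)$ in place of $\gamma_{ij}$, and let
\[
M_\lambda^+(t)=\sum_{i=1}^m\sum_J\ \prod_{j\in J}\{G_{ij}(s)+(r-1)sG_{ij}(\lambda)\}\prod_{j\notin J}\gamma_{ij}(\lambda).
\]
For $m\ge3$, the \emph{default} version of Definition~\ref{def:decoy} uses
\[
\LL=\{2^{-\ell},\,1-2^{-\ell}:1\le\ell\le\lceil\log_2\log m\rceil\},\qquad q=k\vee\lceil\log m\rceil .
\]

\begin{theorem}[Attaining the ceiling]\label{thm:attain}
Suppose that the configurations are regular and $t^*=O(m^{-\delta})$ for some $\delta>0$. If
\begin{equation}\label{eq:cond}
\min_{\lambda\in\LL}M_\lambda^+(t^*)/M(t^*)\to1,
\end{equation}
then the default procedure satisfies $\hat t/t^*\to1$ in probability. Condition \eqref{eq:cond} holds in each of the following settings.
\begin{enumerate}
\item[(a)] Every signal has $\gamma_{ij}=0$ and $\Pr\{P_{ij}>1/(2\log m)\}\le\eta_m$, where $\eta_m\to0$ and $\eta_m m_1t^*\to0$.
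\item[(b)] All signals share a fixed cdf $G$ with $G(x)/x\to\infty$ as $x\to0$, and the fraction of features with exactly $u-1$ signals is bounded away from zero.
\end{enumerate}
\end{theorem}

Setting (a) includes the complete null and many sparse models. It asks only that signals seldom give unremarkable $p$-values, which is much less than asking that they be rejected. Setting (b) includes the marginal design of the simulations in \citet{Tran2025}. In both settings, Theorems~\ref{thm:ceiling}, \ref{thm:valid} and \ref{thm:attain} show that $t^*$ is asymptotically the largest threshold that any level-$\alpha$ procedure can reach.

When the studies report only their $p$-values up to $\lambda$, condition \eqref{eq:cond} can be dropped.

\begin{corollary}[Censored $p$-values]\label{cor:cens}
Fix $\lambda,\epsilon\in(0,1)$, and put $\kappa=\{1+(r-1)\lambda\}^{u-1}$. Consider any regular configurations for which the solution $t_\lambda^*$ of $tM_\lambda(t)=c$ tends to $0$. No level-$\alpha$ procedure that ignores the values of the $p$-values above $\lambda$ reaches $(1+\epsilon)t_\lambda^*$. AdaFilter-Decoy with $\LL=\{\lambda\}$ and $q=k$ is such a procedure, and it reaches $(1-\epsilon)t_\lambda^*/\kappa$.
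\end{corollary}

For $u=n$ we have $\kappa=1$, so the two bounds agree.

\section{Power comparison}\label{sec:power}
We compare the procedures analytically, in the calibration of \citet{Donoho2004}. Let $\lceil m^\beta\rceil$ features have signals in exactly $u$ studies, and let the other features have none. Null $p$-values are uniform. A signal has $p$-value $1-\Phi(Z+\sqrt{2\xi\log m})$, where $Z\sim\mathrm N(0,1)$.

\begin{theorem}[Power separation]\label{thm:power}
Suppose that $1/u<\xi<\beta<\min(1,\xi+1/u)$. Then the TPR of the default AdaFilter-Decoy tends to $1$. The TPRs of AdaFilter-Bon, of AdaFilter-AdaBon with any fixed $\theta$, and of AdaFilter-SeqSid tend to $0$.
\end{theorem}

For $u=2$ the range is $1/2<\xi<\beta<1$. The ceiling here is of order $m^{-1/u}$. The earlier procedures stay below $m^{-\xi}$, because the replicated features crowd the filter and are counted as nulls until they are rejected or nearly so.

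\section{Discussion}\label{sec:discussion}
The post-filter null proportion and the Poisson constant account for all the slack that can be removed from AdaFilter-Bon's threshold, in the settings of Theorem~\ref{thm:attain} with Gaussian signals. The remaining conservativeness is needed to cover null $p$-values that are valid but not uniform.

The results have limits. The ceiling applies to every procedure, but it measures performance by the sets $\{i:S_i<t\}$. A rejection region of another shape may have more power against particular signals. Outside \eqref{eq:cond}, the ceiling remains a valid bound, but we have not shown that it is attained. AdaFilter-Decoy does not dominate its predecessors on every data set, since its correction terms matter when few features survive the filter, and we have not studied its finite-sample power numerically. Finally, its guarantee requires independence. The ceiling applies unchanged to any procedure that is valid under a wider class of dependence structures.

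\appendix
\section{Results and proofs relating to Section~\ref{sec:ceiling}}

We first collect some elementary facts. A concave cdf $G$ on $[0,1]$ is continuous on $(0,1]$, and $G(x)/x$ is nonincreasing and at least $1$. As a measure, $G$ dominates $G'(1-)$ times Lebesgue measure. Also $\gamma_{ij}(\lambda)\downarrow\gamma_{ij}$ as $\lambda\uparrow1$. For $y\ge1$ with $yt\le1$, it follows that
\begin{equation}\label{eq:scale}
M(t)\le M(yt)\le y^{u-1}M(t),\qquad \zeta(yt)\le y\,\zeta(t).
\end{equation}

Write $\rho_i(t)=\Pr(S_i<t)$. For $i\in\HH$, a union bound over $r$ true base nulls gives $\rho_i(t)\le t$. A Bernoulli$(\rho)$ variable is stochastically smaller than a Poisson variable with mean $-\log(1-\rho)\le\rho/(1-\rho)$. Hence, for $t<1$,
\begin{equation}\label{eq:pois}
\Pr\big(\#\{i\in\HH:S_i<t\}\ge k\big)\le\Gamma_k(\Psi_0(t)),\qquad
\Psi_0(t)\equiv\frac1{1-t}\sum_{i\in\HH}\rho_i(t).
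\end{equation}
Below, $e_v$ denotes the $v$th elementary symmetric polynomial, with $e_0=1$.

\subsection{Proof of Lemma~\ref{lem:M}}
Let $i\in\HH$ have signal set $B$ of size $d_i$, and put $g_i=\prod_{j\in B}G_{ij}(s)$. For a set $J$ of size $v\in\{u-1,u\}$,
\begin{equation}\label{eq:prod}
\prod_{j\in J}G_{ij}(s)=g_i\,s^{v-d_i}\prod_{j\in B\setminus J}\frac{s}{G_{ij}(s)} .
\end{equation}
The last product equals $1$ for the $\binom{n-d_i}{v-d_i}$ sets that contain $B$. For the other sets it is at most $\zeta(t)$. A union bound gives
\begin{equation}\label{eq:union}
\Pr(P_{i(v)}<s)\le\{1+2^n\zeta(t)\}\binom{n-d_i}{v-d_i}g_i\,s^{v-d_i}.
\end{equation}
Feature $i$ contributes at least $\binom{n-d_i}{u-1-d_i}g_is^{u-1-d_i}$ to $M(t)$. Taking $v=u-1$ in \eqref{eq:union} proves the upper bound in (a). Part (b) follows by taking $v=u$ and using
\begin{equation}\label{eq:binom}
r\binom{n-l}{u-1-l}=(u-l)\binom{n-l}{u-l},\qquad 0\le l\le u-1 .
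\end{equation}
For the lower bound in (a), note that a nonzero term of \eqref{eq:M} has true base nulls outside $J$, so that $i\in\HH$. Multiplied by $(1-s)^r$, the term is the probability that exactly the $p$-values in $J$ are below $s$. These events are disjoint, and each implies $F_i<t$. \qed

\subsection{Proof of Theorem~\ref{thm:ceiling}}
\emph{Step 1: a mixture of configurations.} Split each $G_{ij}$ into three nonnegative measures:
\begin{itemize}
\item its restriction to $[0,s)$, labelled ``$-$'';
\item $\gamma_{ij}$ times Lebesgue measure on $[s,1]$, labelled ``$0$'';
\item the remainder, labelled ``$+$''.
\end{itemize}
The data can be generated by drawing independent labels, with probabilities equal to these masses, and then drawing each $P_{ij}$ from the normalised piece. Call feature $i$ a decoy if it has $u-1$ labels ``$-$'' and $r$ labels ``$0$''.

Define a new law $Q$ by one change: the $r$ coordinates labelled ``$0$'' in each decoy are drawn from $\Unif[0,1]$ instead of $\Unif[s,1]$. Declare $H_{ij}$ true exactly when its label is ``$0$''. Given the labels, $Q$ is a configuration in which every decoy is a true PC null. Averaging over the labels gives
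\begin{equation}\label{eq:Qlevel}
Q(\R\text{ contains at least }k\text{ decoys})\le\alpha .
\end{equation}

\emph{Step 2: the decoys below the threshold.} Let $M_i$ be the contribution of feature $i$ to $M(t)$. Feature $i$ is a decoy with probability $(1-s)^rM_i$. Under $Q$, it is a decoy with $S_i<t$ with probability
\[
\varrho_i=(1-s)^rM_i\{1-(1-s)^r\}\le t .
\]
These events are independent, and $\sum_i\varrho_i=\Lambda$. By the inequality of \citet{LeCam1960}, their number is within total variation distance $\sum_i\varrho_i^2\le t\Lambda$ of Poisson$(\Lambda)$. Let $\mathcal E$ be the event on the left of \eqref{eq:ceiling}. Outside $\mathcal E$ all these decoys are rejected, so \eqref{eq:Qlevel} yields
\begin{equation}\label{eq:QE}
Q(\mathcal E)\ge\Gamma_k(\Lambda)-t\Lambda-\alpha .
\end{equation}

\emph{Step 3: change of measure.} Let $\mu_i$ and $\tilde\mu_i$ be the laws of row $i$ before and after the change. Let $D=\{p\in[0,1]^n:p_{(u)}<s\}$, and set
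\[
\nu_i=\sum_J\ \bigotimes_{j\in J}G_{ij}|_{[0,s)}\ \otimes\ \bigotimes_{j\notin J}\gamma_{ij}\,\mathrm{Leb}|_{[0,1]} .
\]
Each summand is at most $\mu_i$, and on $D^c$ the summands live on disjoint sets. Thus $\nu_i\le C\mu_i$ on $D$, and $\nu_i\le\mu_i$ on $D^c$. The decoy part of $\mu_i$ is $\nu_i|_{D^c}$, and $Q$ replaces it with $(1-s)^r\nu_i$. Therefore
\[
\tilde\mu_i-\mu_i=(1-s)^r\,\nu_i|_D-\{1-(1-s)^r\}\,\nu_i|_{D^c}.
\]
The two measures on the right have mass $\varrho_i$ each, and their $\mu_i$-densities are at most $C$ and $1$. Hence
\[
\int(d\tilde\mu_i/d\mu_i)^2\,d\mu_i\le1+(C+1)\varrho_i .
\]
The likelihood ratio of the whole matrix thus has second moment at most $e^{(C+1)\Lambda}$. By Cauchy--Schwarz, $Q(\mathcal E)^2\le e^{(C+1)\Lambda}\Pr(\mathcal E)$. With \eqref{eq:QE}, this proves \eqref{eq:ceiling}.

\emph{Step 4: the limit.} Suppose that $t_m\ge(1+\epsilon)t^*$ along a subsequence, and take $t=(1+\epsilon)t^*$. By \eqref{eq:scale}, $(1+\epsilon)c\le tM(t)\le(1+\epsilon)^uc$. Since $t\to0$, we have $\Lambda/\{tM(t)\}\to1$. The right side of \eqref{eq:ceiling} is then bounded away from $0$, so $t_m$ is not reached. \qed

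\subsection{Proof of Corollary~\ref{cor:cons}}
The procedure reaches $(1-\epsilon)t_m$ for every $\epsilon\in(0,1)$. By Theorem~\ref{thm:ceiling}, $\limsup t_m/t^*\le1$. Hence $\hat T\le t\equiv(1+\epsilon)t^*$ with probability tending to one. Lemma~\ref{lem:M}(b) and \eqref{eq:scale} give $\limsup\Psi_0(t)\le(1+\epsilon)^uc/(u-d)$. Apply \eqref{eq:pois} and let $\epsilon\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}
Write $t=t_m$ and $s=s_m$.

(a) At the complete null, \eqref{eq:binom} gives $tM(t)=ux$, so $\Lambda\to ux$. The label ``$+$'' has mass zero, so Step~1 above uses only the stated configurations. Thus \eqref{eq:ceiling} holds with $\alpha$ replaced by the worst-case $k$-FWER over these configurations. Its left side tends to $0$, and the claim follows.

(b) Put $\epsilon=(c-x)/3$ and $Y=t\sum_i\binom{A_i(t)}{u-1}$. Reject $\{i:S_i<t\}$ if $Y\le ux+\epsilon$, and reject nothing otherwise. Each summand is at most $C$, so $\operatorname{Var}Y\le tC\,\E Y$. At the complete null $\E Y=ux$, so the procedure reaches $t_m$.

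Now take any regular configuration. Write $G_{ij}(s)=s+\delta_{ij}$ with $\delta_{ij}\ge0$, and let $\delta_i=(\delta_{ij})_{j\le n}$. Expanding the product and using \eqref{eq:binom},
\begin{align*}
t\,\E\binom{A_i(t)}{u-1}
&=\sum_{l=0}^{u-1}(u-l)\binom{n-l}{u-l}s^{u-l}e_l(\delta_i)\\
&\ge(u-1)\binom nu s^u+\sum_{l=0}^{u-1}\binom{n-l}{u-l}s^{u-l}e_l(\delta_i).
\end{align*}
The last sum is nonnegative. If $i\in\HH$, then $e_u(\delta_i)=0$, and the sum equals $e_u(G_{i1}(s),\dots,G_{in}(s))\ge\rho_i(t)$. Summing over $i$,
\[
\sum_{i\in\HH}\rho_i(t)\le\E Y-(u-1)x .
\]
If $\E Y\le ux+2\epsilon$, then $\Psi_0(t)\le(x+2\epsilon)/(1-t)\le c$ for large $m$, and \eqref{eq:pois} applies. Otherwise, Chebyshev's inequality bounds the probability of any rejection by $tC(ux+2\epsilon)/\epsilon^2$. This tends to $0$ uniformly over the configurations. \qed

\section{Results and proofs relating to Section~\ref{sec:decoy}}

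\subsection{Technical lemmas for proving Theorem~\ref{thm:valid}}
Since $rs<1$, the quantity $\binom rb s^b$ is nonincreasing in $b\ge1$. Also, $A_i(t)$ is nondecreasing and left-continuous in $t$, and it is at most $u-1$ when the indicator in \eqref{eq:w} is one. Hence $w_i(\cdot;\lambda)$ is nondecreasing and left-continuous on $\mathcal T_\lambda$, and $0\le w_i\le\bar w$. Moreover $\bar w(0;\lambda)=0$, and $\bar w\to\infty$ as $t\uparrow1$. All the maxima below are therefore attained.

\begin{lemma}[The weights cover the null]\label{lem:cover}
At any configuration, $\E w_i(t;\lambda)\ge\rho_i(t)/(1-t)$ for $i\in\HH$ and $t\in\mathcal T_\lambda$.
\end{lemma}

\begin{proof}
Choose a set $J$ of $u-1$ studies containing all signals of feature $i$, and condition on $(P_{ij})_{j\in J}$. Suppose that $a$ of these values are below $s$, $b$ lie in $[s,\lambda]$, and $h$ exceed $\lambda$. Then $a+b+h=u-1$.

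Let $p=(\Pr(P_{ij}<s))_{j\notin J}$, whose $r$ entries are at most $s$. The event $S_i<t$ needs $b+h+1$ of the remaining $p$-values to be below $s$. We may therefore assume $b+h+1\le r$. The conditional probability of this event is at most
\[
e_{b+h+1}(p)\le e_h(p)\,e_{b+1}(p)\le e_h(p)\binom r{b+1}s^{b+1}.
\]
With probability at least $e_h(p)(1-\lambda)^r$, exactly $h$ of the remaining $p$-values are below $s$ and the others exceed $\lambda$. In that case exactly $u-1$ of the $n$ $p$-values are at most $\lambda$, and $A_i(t)=u-1-b$. The weight is then
\[
w_i=\binom r{b+1}s^{b+1}\big/\{(1-t)(1-\lambda)^r\}.
\]
Multiplying the weight by this probability and averaging proves the claim.
\end{proof}

For $q=1$, the next lemma is a leave-one-out argument of the kind used by \citet{Angelopoulos2024}. We need its higher moments.

\begin{lemma}[Moment bound]\label{lem:moment}
Fix $\lambda$, a set $K$ of features, an integer $q\ge1$ and $c_0>0$. Let
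\[
\tau=\max\Big\{t\in\mathcal T_\lambda:q\bar w(t;\lambda)+\sum_{i\in K}w_i(t;\lambda)\le c_0\Big\},\qquad
\Psi(t)=\sum_{i\in K}\E w_i(t;\lambda).
\]
Then $\E[\Psi(\tau)^q]\le c_0^q$.
\end{lemma}

\begin{proof}
Suppress $\lambda$ and put $\psi_i(t)=\E w_i(t)$. For $I\subseteq K$, let $\tau_I\ge\tau$ be the threshold obtained by omitting the features in $I$ from the sum. It is independent of their rows.

Take $(i_1,\dots,i_q)\in K^q$, and let $I$ be the set of its entries. By monotonicity, and then by independence and Jensen's inequality for repeated entries,
\[
\E\prod_{l=1}^q\psi_{i_l}(\tau)\le\E\prod_{l=1}^q\psi_{i_l}(\tau_I)\le\E\prod_{l=1}^q w_{i_l}(\tau_I)\le\E\prod_{l=1}^q w_{i_l}(\sigma),
\]
where $\sigma=\max_{|I|\le q}\tau_I$. If this maximum is attained at $I^*$, then
\[
\sum_{i\in K}w_i(\sigma)\le q\bar w(\sigma)+\sum_{i\in K\setminus I^*}w_i(\sigma)\le c_0 .
\]
Summing over $K^q$ completes the proof.
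\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}
Assume $|\HH|\ge k$, and put $c_0=cL^{-1/q}$. Order $\HH$ by $S_i$, breaking ties by index. Let $I$ consist of the first $k$ features, and let $T=\max_{i\in I}S_i$. There are $k$ or more false discoveries exactly when $T<\hat t$. Let $\hat t^{\,I}\ge\hat t$ be the threshold obtained when the sums in \eqref{eq:that} run only over $\HH\setminus I$.

\emph{Step 1: decoupling.} Condition on $I$ and on the rows in $I$. The rows $l\in\HH\setminus I$ remain independent. Row $l$ is conditioned on an event $B_l$ whose complement lies in $\{S_l\le T\}$.

Only cutoffs with $r\lambda>T$ can produce a threshold above $T$. For those cutoffs, $w_l(\cdot;\lambda)\equiv0$ on $B_l^c$, since $P_{l(u)}<\lambda$ there. An unconditioned row can be generated by keeping the conditioned row with probability $\Pr(B_l)$, and otherwise drawing from its law given $B_l^c$. This can only lower the relevant weights. Therefore
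\[
\Pr(T<\hat t^{\,I})\le\Pr(T<\tilde t^{\,I}),
\]
where $\tilde t^{\,I}$ is computed like $\hat t^{\,I}$, with the same $I$, from an independent copy of the data.

Let $\tau_\lambda$ be the threshold of Lemma~\ref{lem:moment} for that copy, with $K=\HH$, and put $\tau=\max_\lambda\tau_\lambda$. The $k$ features in $I$ have total weight at most $k\bar w$, so $\tilde t^{\,I}\le\tau$. Since $\tau$ is independent of the original data, \eqref{eq:pois} gives
\[
k\text{-FWER}\le\Pr(T<\tau)\le\E\,\Gamma_k(\Psi_0(\tau)).
\]

\emph{Step 2: averaging.} Lemmas~\ref{lem:cover} and \ref{lem:moment} give
\[
\E[\Psi_0(\tau)^q]\le\sum_{\lambda\in\LL}\E[\Psi_0(\tau_\lambda)^q]\le Lc_0^q=c^q .
\]
As $q\ge k$, also $\E[\Psi_0(\tau)^k]\le c^k$. The map $y\mapsto\Gamma_k(y^{1/k})$ has derivative $\exp(-y^{1/k})/k!$, so it is increasing and concave. Jensen's inequality yields $\E\,\Gamma_k(\Psi_0(\tau))\le\Gamma_k(c)=\alpha$. \qed

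\subsection{Technical lemma for proving Theorem~\ref{thm:attain}}

\begin{lemma}\label{lem:feas}
At a regular configuration, for $0<t\in\mathcal T_\lambda$,
\begin{equation}\label{eq:sandwich}
tM(t)\le\sum_{i=1}^m\E w_i(t;\lambda)\le\frac{tM_\lambda^+(t)}{1-t},\qquad
M_\lambda^+(t)\le\{1+(r-1)\lambda\}^{u-1}M_\lambda(t).
\end{equation}
Suppose further that $L^{1/q}\to1$, and that deterministic sequences $\lambda_m\in\LL$ and $t_m\in\mathcal T_{\lambda_m}$ satisfy
\[
\frac{q\,t_m}{(1-\lambda_m)^r}\to0,\qquad\limsup_{m\to\infty}t_mM^+_{\lambda_m}(t_m)<c .
\]
Then $\Pr(\hat t\ge t_m)\to1$.
\end{lemma}

\begin{proof}
Let $J$ index the $p$-values of feature $i$ that are at most $\lambda$, and let $B\subseteq J$ index those in $[s,\lambda]$. Summing over the possibilities, $(1-t)\,\E w_i(t;\lambda)/t$ equals
\[
\sum_J\prod_{j\notin J}\gamma_{ij}(\lambda)\sum_{B\subseteq J}\frac1r\binom r{|B|+1}
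\prod_{j\in B}s\{G_{ij}(\lambda)-G_{ij}(s)\}\prod_{j\in J\setminus B}G_{ij}(s).
\]
Keeping only $B=\emptyset$ gives the lower bound in \eqref{eq:sandwich}. The upper bound follows from $\frac1r\binom r{b+1}\le(r-1)^b$, with $0^0=1$. The last inequality in \eqref{eq:sandwich} follows from $sG_{ij}(\lambda)\le\lambda G_{ij}(s)$.

Now evaluate \eqref{eq:that} at $(t_m,\lambda_m)$. The term $(k+q)\bar w$ tends to $0$. The mean of $\sum_iw_i$ has limit superior below $c$, and its variance is at most $\bar w$ times its mean. By Chebyshev's inequality, the constraint holds with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attain}}
For the default choices, $L^{1/q}\to1$ and $\min(\lambda,1-\lambda)\ge1/(2\log m)$ on $\LL$. Fix $\epsilon\in(0,1)$. Apply Lemma~\ref{lem:feas} with $t_m=(1-\epsilon)t^*$ and with $\lambda_m$ the minimiser in \eqref{eq:cond}. Its conditions hold because $t^*=O(m^{-\delta})$ and $M_\lambda^+$ is nondecreasing. Thus $\Pr\{\hat t\ge(1-\epsilon)t^*\}\to1$.

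In the other direction, $\hat t_\lambda$ is at most the threshold of Lemma~\ref{lem:moment} with $K=\{1,\dots,m\}$ and $c_0=cL^{-1/q}$. That lemma and \eqref{eq:sandwich}, summed over $\LL$, give $\E[\{\hat tM(\hat t)\}^q]\le c^q$. By Markov's inequality,
\[
\Pr\{\hat t\ge(1+\epsilon)t^*\}\le(1+\epsilon)^{-q}\to0 .
\]

It remains to check \eqref{eq:cond}. All functions below are evaluated at $t^*$.

(a) Take $\lambda=\min\LL$, which tends to $0$. By \eqref{eq:sandwich}, $M_\lambda^+\le\{1+o(1)\}M_\lambda$. A term of $M_\lambda$ differs from the corresponding term of $M$ only if some signal lies outside $J$. It is then at most $2\eta_m\prod_{j\in J}G_{ij}(s)$.

For $i\in\HH$, \eqref{eq:prod} shows that this product is at most the contribution of feature $i$ to $M$. For $i\notin\HH$ it is at most $1$. Hence
\[
0\le M_\lambda-M\le2^{n+1}\eta_m(M+m_1).
\]
This is $o(M)$, because $M=c/t^*$.

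(b) Take $\lambda=\max\LL$, which tends to $1$. The features with exactly $u-1$ signals give $M\ge\delta'mG(s)^{u-1}$ for some $\delta'>0$. Uniformly in $i$ and $j$, we have $G_{ij}(s)\le G(s)$, $sG_{ij}(\lambda)=o(G(s))$ and $\gamma_{ij}(\lambda)-\gamma_{ij}\to0$. Each term of $M_\lambda^+$ therefore exceeds the corresponding term of $M$ by $o(G(s)^{u-1})$, uniformly. Thus $M_\lambda^+-M=o(M)$. \qed

\subsection{Proof of Corollary~\ref{cor:cens}}
Replace each $G_{ij}$ on $[\lambda,1]$ by its chord. The new configuration is regular and gives the censored data the same law. Its decoy count is $M_\lambda(t)$ for $t\le r\lambda$. For such $t$, the set $\{i:S_i<t\}$ is determined by the censored data. Theorem~\ref{thm:ceiling} now gives the first claim.

The weights \eqref{eq:w} depend only on the censored data. At $t=(1-\epsilon)t_\lambda^*/\kappa$, \eqref{eq:sandwich} gives $tM_\lambda^+(t)\le(1-\epsilon)c$. The second claim follows from Lemma~\ref{lem:feas}. \qed

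\section{Proof of Theorem~\ref{thm:power}}
The signal cdf $G$ is concave, with $G'(1-)=0$. For fixed $a\ge0$ and $\theta'\in(0,1)$, Gaussian tail estimates give
\begin{equation}\label{eq:tails}
G(m^{-a})=m^{-(\sqrt a-\sqrt\xi)_+^2+o(1)},\qquad
1-G(m^{-a}\wedge\theta')=m^{-(\sqrt\xi-\sqrt a)_+^2+o(1)} .
\end{equation}
Moreover, $G(m^{-a})\to1$ if $a<\xi$.

\emph{AdaFilter-Decoy.} Here $M(t)=(m-m_1)\binom n{u-1}s^{u-1}$, so $t^*\asymp m^{-1/u}$. Theorem~\ref{thm:attain}(a) applies with $\eta_m=m^{-\xi+o(1)}$, since $\beta<\xi+1/u$. Hence $\hat t/t^*\to1$ in probability. As $\xi>1/u$, all $u$ signals of a given replicated feature are below $t^*/(2r)$ with probability tending to one. The TPR therefore tends to $1$.

\emph{The other procedures.} Let $\theta'=\max(\theta,\alpha)$, and define
\[
N'(s)=\#\{i:P_{i(u-1)}<s,\ P_{i(u)}\ge s\wedge\theta'\}.
\]
Every threshold $t=rs$ that is feasible for AdaFilter-Bon or AdaFilter-AdaBon satisfies $sN'(s)\le k\alpha$. By \eqref{eq:seqsid}, the final threshold of AdaFilter-SeqSid has $s\le\alpha$ and $sN'(s)\le-\log(1-\alpha)$. We show that, for some $a_0>\xi$,
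\begin{equation}\label{eq:block}
\inf_{s\ge m^{-a_0}}sN'(s)\to\infty\quad\text{in probability}.
\end{equation}

Fix $0\le a<a'$. Count the replicated features whose first $u-1$ signals are below $m^{-a'}$ and whose other $r$ $p$-values are at least $m^{-a}\wedge\theta'$. This count is binomial, and it is a lower bound for $N'(s)$ throughout $[m^{-a'},m^{-a}]$. By \eqref{eq:tails}, its mean times $m^{-a'}$ is $m^{\phi(a,a')+o(1)}$, where
\[
\phi(a,a')=\beta-a'-(u-1)(\sqrt{a'}-\sqrt\xi)_+^2-(\sqrt\xi-\sqrt a)_+^2 .
\]
For $a\in[0,\xi]$ we have $a+(\sqrt\xi-\sqrt a)^2\le\xi$, so $\phi(a,a)\ge\beta-\xi>0$. By uniform continuity, there are $a_0>\xi$ and a finite partition of $[0,a_0]$ such that $\phi(a,a')>0$ for every cell $[a,a']$. Each of the finitely many binomial counts exceeds half its mean with probability tending to one. Since $N'(s)\ge N'(1)$ for $s>1$, this proves \eqref{eq:block}.

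With probability tending to one, the three procedures therefore reject only features with $P_{i(u)}<m^{-a_0}$. As $a_0>\xi$, \eqref{eq:tails} shows that a replicated feature satisfies this with probability tending to $0$. Their TPRs tend to $0$. \qed

\end{document}
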